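\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{\mathit{OPT}}
\newcommand{\Geom}{{\sf Geom}}
\newcommand{\Poi}{{\sf Poi}}
\newcommand{\MW}{{\sf MW}}
\newcommand{\Cnt}{{\sf Count}}
\newcommand{\ndeg}{\widetilde{\deg}}
\newcommand{\E}{\mathbb{E}}

\title{A Linear-Time Approximation Scheme for Differentially Private\\ Densest Subgraph with Optimal Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the densest subgraph problem we look for a vertex set that spans as many edges per vertex as possible. Farhadi, Hajiaghayi, and Shi gave a linear-time $\epsilon$-differentially private algorithm for it, with approximation ratio $2$ and additive error $O(\frac1\epsilon\log^{2.5}n\log\frac1\sigma)$, where $\sigma$ is the failure probability. Later work improved both terms, but the private algorithms with ratio below $2$ have super-linear running time bounds.

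We show that linear time suffices for every constant ratio above $1$, together with the optimal additive error. For $\epsilon,\eta\in(0,1]$, we give an $\epsilon$-differentially private algorithm with ratio $1+\eta$ and additive error $O(\frac1\epsilon\log\frac n\sigma)$. On a graph with $n$ vertices and $m$ edges it runs in time $O(n+m+\epsilon m/\eta)$. The hidden constants are absolute, so the additive error does not grow as $\eta$ shrinks. This error matches a recent lower bound of Fan and Zou.

Given the degrees and random access to the edges, the same algorithm finds the dense set in time $O(n\eta^{-2}\log\frac n\sigma)$, which is sublinear on dense graphs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ vertices and $m$ edges. The \emph{density} of a nonempty set $S\subseteq V$ is $d(S)=|E(S)|/|S|$, where $E(S)$ consists of the edges with both ends in $S$. The \emph{densest subgraph problem} (DSP) asks for a set of the largest density, and we denote this density by $\opt$. DSP is a basic primitive for finding communities in networks. It can be solved exactly by flows~\cite{goldberg}, and Charikar's greedy algorithm~\cite{charikar} gives a $2$-approximation in linear time.

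When edges record relationships between people, publishing a dense community can expose them. Farhadi, Hajiaghayi, and Shi~\cite{fhs} showed that Charikar's algorithm can be made differentially private at no asymptotic cost in time, with a polylogarithmic additive error. Their work and that of Nguyen and Vullikanti~\cite{nv} began a sequence of more accurate algorithms~\cite{dlrssy,dll,dklv}. Recently, Fan and Zou~\cite{fanzou} proved that the optimal additive error is $\Theta(\frac1\epsilon\log n)$, and attained it with ratio $1$ in polynomial time. The improvements in the ratio all gave up the linear running time. This leaves the following question.

\begin{tcolorbox}
{\it Can a private algorithm beat ratio $2$ in linear time? If so, can it also have the optimal additive error?}
\end{tcolorbox}

We use edge privacy. The vertex set is public, and two graphs on it are \emph{neighboring} if one is obtained from the other by adding an edge.

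\begin{definition}[Differential privacy~\cite{dmns}]
A randomized algorithm ${\sf Alg}$ is $(\epsilon,\delta)$-DP if
\[
\Pr[{\sf Alg}(G)\in \mathcal O]\le e^{\epsilon}\Pr[{\sf Alg}(G')\in \mathcal O]+\delta
\]
for all neighboring $G,G'$ and all sets $\mathcal O$ of outputs. It is $\epsilon$-DP, or \emph{purely} private, if this holds with $\delta=0$.
\end{definition}

Even without privacy, a linear-time approximation scheme for DSP was found only recently, by Grigorescu and Taziki~\cite{gt}. It cannot simply be used as the solver in the algorithm of Fan and Zou, whose privacy proof needs the \emph{exact} optimum of a perturbed objective.

\subsection{Our Results and Contributions}

We answer both parts of the question positively. As in~\cite{fhs}, the algorithm reports a vertex set and an estimate of its density.

\begin{theorem}[Linear-time DP approximation scheme]
\label{thm:main}
Let $\eta\in(0,1]$, $\sigma\in(0,1)$, and $0<\epsilon\le\log_2 n$. There is an $\epsilon$-DP algorithm that, with probability at least $1-\sigma$, halts in time $O(n+m+\epsilon m/\eta)$ and outputs a nonempty $S^*\subseteq V$ and a number $d^*$ with
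\[
d(S^*)\ \ge\ \frac{\opt}{1+\eta}-O\Big(\frac1\epsilon\log\frac n\sigma\Big)
\qquad\text{and}\qquad
|d^*-d(S^*)|\ \le\ O\Big(\frac1\epsilon\log\frac n\sigma\Big).
\]
All hidden constants are absolute.
\end{theorem}

The time is $O(n+m)$ whenever $\eta=\Omega(\epsilon)$. This includes every constant $\eta$ in the usual regime $\epsilon=O(1)$. For larger $\epsilon$, one can keep linear time by running the algorithm with $\epsilon=1$, which gives additive error $O(\log\frac n\sigma)$.

For $n^{-O(1)}\le\sigma\le1/3$ and fixed $\epsilon\le1$, the additive error is optimal up to a constant factor, whatever the running time. Indeed, Fan and Zou~\cite[Theorem~1.1]{fanzou} prove the following for fixed $\alpha\ge1$, fixed $\epsilon\in(0,1]$, large $n$, and $\delta\le n^{-2}$. If an $(\epsilon,\delta)$-DP algorithm outputs, on every graph, a set of density at least $\opt/\alpha-\beta$ with probability $2/3$, then $\beta=\Omega_\alpha(\frac1\epsilon\log n)$.

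Our algorithm scans the whole graph only to compute the degrees and $d^*$. The rest of it looks at a random sample of edges, which gives a second result.

\begin{theorem}[Finding the set in sublinear time]
\label{thm:sub}
Suppose that $G$ is given as an array of edges and an array of degrees. In the setting of Theorem~\ref{thm:main}, and on the same event of probability at least $1-\sigma$, the set $S^*$ is computed in time
\[
O\Big(n+\min\Big\{\frac{\epsilon m}{\eta},\ \frac{n}{\eta^2}\log\frac n\sigma\Big\}\Big).
\]
\end{theorem}

Table~\ref{tab:compare} compares Theorem~\ref{thm:main} with earlier work. To our knowledge, it is the first linear-time private algorithm with ratio below $2$ and polylogarithmic additive error, even if $\delta>0$ is allowed. Compared with the near-linear-time scheme of~\cite{dlrssy}, it saves a factor of $\log^3n$ in both time and additive error. It does not give ratio exactly $1$ in linear time. Our results are asymptotic, and we have not optimized the constants.

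\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\textbf{Reference} & \textbf{Privacy} & \textbf{Ratio} & \textbf{Additive error} & \textbf{Time}\\ \hline
Farhadi et al.~\cite{fhs} & $\epsilon$ & $2$ & $O(\epsilon^{-1}\log^{3.5}n)$ & $O(n+m)$\\
Dhulipala et al.~\cite{dlrssy} & $\epsilon$ & $1+\eta$ & $O(\epsilon^{-1}\log^{4}n)$ & $O((n+m)\log^3n)$\\
Dhulipala, Li, Liu~\cite{dll} & $\epsilon$ & $2$ & $O(\epsilon^{-1}\log n)$ & polynomial\\
Dhulipala, Li, Liu~\cite{dll} & $\epsilon$ & $2+\eta$ & $O(\epsilon^{-1}\log n)$ & near-linear\\
Dinitz et al.~\cite{dklv} & $(\epsilon,\delta)$ & $1$ & $O(\epsilon^{-1}\log n)$ & polynomial\\
Fan and Zou~\cite{fanzou} & $\epsilon$ & $1$ & $O(\epsilon^{-1}\log n)$ & exact maximum flow\\
\textbf{Theorem~\ref{thm:main}} & $\epsilon$ & $1+\eta$ & $O(\epsilon^{-1}\log n)$ & $O(n+m)$
\end{tabular}
\caption{Private DSP algorithms for constant $\eta$, $\epsilon\le1$, and $\sigma,\delta=n^{-\Theta(1)}$.}
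\label{tab:compare}
\end{table}

\subsection{Technical Highlight}
\label{sec:roadmap}

We build up the algorithm in stages. This overview is informal. It takes $\epsilon\le1$ and $\sigma=1/{\rm poly}(n)$, and writes $K\approx\frac1\epsilon\log n$ for the target error.

\paragraph{Background on multiplicative weights.}
Give every vertex a weight. In each round, charge every edge to its lighter endpoint, and call the number of edges charged to a vertex its \emph{load}. Then raise each weight according to the load. Chekuri, Quanrud, and Torres~\cite{cqt} used this view to analyze iterated peeling. Dinitz et al.~\cite{dklv} made it $(\epsilon,\delta)$-DP by adding Gaussian noise to the loads. We start from their algorithm, which takes polynomially many rounds and reads every edge in each.

\paragraph{Warmup idea: logarithmically many rounds.}
The usual analysis needs a step size inversely proportional to the largest load, and loads can far exceed $\opt$. We multiply a weight by $1+cz$ when the load is $z$, where $c\approx\eta/\opt$. A large load is then undercounted, since $\ln(1+cz)$ is much smaller than $cz$. The undercount at $v$ is at most a factor of $1+c\deg(v)/2$. Inside a densest subgraph, these factors average to $1+c\cdot\opt$. Hence $O(\eta^{-2}\log n)$ rounds suffice, whatever the maximum degree (Lemma~\ref{lem:width}).

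\paragraph{Making it linear time.}
Suppose we know a number $D=\Theta(\opt)$. Every vertex of a densest subgraph has degree at least $\opt$, so we can discard all but $O(m/D)$ vertices. In each round we sample edges at rate $1/D$. A round then costs $O(m/D)$, and the whole run costs $O(m\log n/(\eta^2D))$. There is no reason to ask for relative accuracy finer than $K/D$, because the additive error would hide it. So we may assume $\eta D\ge K$, and the cost becomes $O(\epsilon m/\eta)$. To find $D$, we run the same procedure with constant accuracy at the scales $K,2K,4K,\dots$. The time and privacy costs of these runs form geometric series.

\paragraph{Final touches: making it purely private.}
Each sampled load receives only a constant amount of noise. Basic composition over the rounds would force the additive error up by a factor of $1/\eta$. To avoid this, we use \emph{sparse input smoothing}, an idea due to Zou~\cite{zou} in the setting of query release. At the start, each entry of the adjacency matrix is perturbed with a tiny probability. Almost always nothing is perturbed, so accuracy and time are unaffected. The rare perturbations, however, supply most of the probability of any transcript that would otherwise reveal an edge.

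\paragraph{Proof techniques.}
For a fixed transcript, we view its log-likelihood as a function of one matrix entry. Smoothing gives pure privacy if the second differences of this function are not too negative. This must hold at all integers, including negative ones, where ``sampling the edges'' has no meaning. We therefore use Poisson sampling and extend the Poisson rate smoothly to negative counts. A query at rate $1/D$ then contributes only $-O(1/D^2)$ to the second difference (Claim~\ref{clm:curv}). The proofs appear in Appendices~\ref{app:block}--\ref{app:linear} and use only elementary probability.

\subsection{Additional Related Work}

\paragraph{Fast non-private algorithms.}
Boob et al.~\cite{flowless} analyze multiplicative weights on vertices with a round bound proportional to the maximum degree. Bahmani, Goel, and Munagala~\cite{bgm} and Nguyen and Ene~\cite{ne} obtain $O(\eta^{-2}\log n)$ rounds through other formulations. Uniform edge sampling is known to preserve dense subgraphs~\cite{mtvv,ehw}. Sampling inside multiplicative weights is a classical route to sublinear time~\cite{gk,chw}, and updates of the form $1+x$ are standard in online learning~\cite{cms}.

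\paragraph{Closely related work.}
The algorithm of Fan and Zou~\cite{fanzou} solves a maximum-closure problem exactly. Almost-linear-time flow algorithms are available for such problems~\cite{maxflow}, but no linear-time algorithm is known. Epasto et al.~\cite{elmz} and Zhou~\cite{zhou} use edge sampling to save space when dense subgraphs are released continually, and Zhou also exploits the privacy amplification that sampling provides.

\paragraph{Other notions of privacy.}
In local edge privacy~\cite{dlrssy,dklv}, each vertex sends messages computed from its own edges and coins, and the whole transcript must be private. Our algorithm has this form, with vertices keeping private coins between rounds as in~\cite{dll}, and our privacy proof covers the transcript. The running times refer to a centralized implementation.

\section{Preliminaries}

\subsection{Densest Subgraph}

We write $E(v,S)$ for the set of edges between $v$ and $S$, and $A$ for the adjacency matrix. Note that $\opt\ge m/n$. For $U\subseteq V$ and $y\in\mathbb R_{\ge0}^U$, let
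\[
F(y):=\sum_{\{u,v\}\in E(U)}\min\{y(u),y(v)\}.
\]
The function $F$ is concave, and $F(ay)=aF(y)$ for $a\ge0$. We use two standard facts.

\begin{fact}
\label{fct:mindeg}
Every vertex of a densest subgraph has degree at least $\opt$.
\end{fact}
\begin{proof}
Deleting a vertex of smaller degree would increase the density.
\end{proof}

\begin{fact}[Rounding~\cite{charikar}]
\label{fct:round}
Let $y\in\mathbb R_{\ge0}^U$ sum to $1$, and sort $U$ by nonincreasing $y$. Then some nonempty prefix has density at least $F(y)$. In particular, $F(y)\le\opt$.
\end{fact}
\begin{proof}
Let $y_1\ge\dots\ge y_{|U|}$ be the entries, let $y_{|U|+1}=0$, and let $S_k$ be the prefix of length $k$. Then $F(y)=\sum_k k(y_k-y_{k+1})\,d(S_k)$. The coefficients $k(y_k-y_{k+1})$ are nonnegative and sum to $1$.
\end{proof}

\subsection{Mathematical Tools}

For $\gamma>1$, the symmetric geometric distribution $\Geom(\gamma)$ puts mass $\frac{\gamma-1}{\gamma+1}\gamma^{-|k|}$ on each integer $k$. The masses at adjacent integers differ by a factor of $\gamma$, and $\Pr[|\Geom(\gamma)|>k]\le2\gamma^{-k}$ for $k\ge0$. The distribution $\Geom(2)$ has mean $0$ and variance $4$. We write $\Poi(\mu)$ for the Poisson distribution with mean $\mu$.

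\begin{fact}
\label{fct:mgf}
For $|s|\le1/2$, we have $\E\, e^{s(\Poi(\mu)-\mu)}\le e^{\mu s^2}$ and $\E\, e^{s\,\Geom(2)}\le e^{5s^2}$.
\end{fact}
\begin{proof}
The first expectation is $\exp(\mu(e^s-1-s))$. The second is $1/(1-x)$ with $x=4(\cosh s-1)\le2.1s^2<0.6$, and $1/(1-x)\le e^{2x}$ on $[0,0.6]$.
\end{proof}

We work on a RAM with unit-cost arithmetic on reals. As in~\cite{fhs}, drawing a geometric variable takes constant time, and we assume the same for uniform and exponential variables. A Poisson variable with outcome $Y$ can then be drawn in time $O(1+Y)$ by adding exponential gaps.

\subsection{Building Block: Sampled Counting Queries}
\label{sec:block}

The following parameters are fixed throughout:
\[
L:=\Big\lceil\ln\frac{10n^2}{\sigma}\Big\rceil,\qquad
\theta:=\frac{\epsilon}{12},\qquad
K:=\Big\lceil\frac{1300L}{\theta}\Big\rceil,\qquad
\pi:=e^{-L}.
\]
Since $\epsilon\le\log_2n\le L$, we have $K\ge4$ and $K=\Theta(\frac1\epsilon\log\frac n\sigma)$. We also use the positive, continuously differentiable function
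\[
\varphi(x):=\begin{cases}1+x&\text{if }x\ge0,\\ 1/(1-x)&\text{if }x<0.\end{cases}
\]

\begin{tcolorbox}
\textbf{Setup} (run once; all draws are independent).
\begin{itemize}
\item \emph{Mark} each ordered pair $(v,u)$ of distinct vertices with probability $\pi$. Draw $\xi_{vu}\sim\Geom(e^\theta)$ if the pair is marked, and set $\xi_{vu}:=0$ otherwise.
\item For each vertex $v$, draw $\nu(v),\nu'(v)\sim\Geom(e^\theta)$ and release $\ndeg(v):=\deg(v)+\nu(v)$.
\end{itemize}
\textbf{Query} $\Cnt(v,Q,D)$, for a vertex $v$, a set $Q\subseteq V\setminus\{v\}$, and a scale $D>0$.
\begin{itemize}
\item Let $z:=\sum_{u\in Q}(A_{vu}+\xi_{vu})$. Release $\Poi(\varphi(z/D))-1+\Geom(2)$, using fresh independent draws.
\end{itemize}
\end{tcolorbox}

The privacy cost of a query is governed by the square of its sampling rate.

\begin{theorem}[Privacy of counting queries]
\label{thm:block}
Assume $K\le n$. Fix a vertex $v$, a finite list of queries $\Cnt(v,Q_i,D_i)$ with $\sum_iD_i^{-2}\le650L/K^2$, and integers $r_i$. Consider the probability, over $\xi$ and the fresh draws, that the $i$-th answer is $r_i$ for all $i$. Adding or removing one edge at $v$ changes this probability by a factor of at most $e^{4\theta}$.
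\end{theorem}

The proof is in Appendix~\ref{app:block}.

Call the setup \emph{clean} if no pair is marked and $|\nu(v)|,|\nu'(v)|\le K$ for all $v$. This fails with probability at most $(n^2+4n)e^{-L}$. After a clean setup, $z=|E(v,Q)|\ge0$, so an answer is distributed as
\begin{equation}
\label{eq:answer}
P+N,\qquad\text{where } P\sim\Poi(z/D)\text{ and }N\sim\Poi(1)-1+\Geom(2)\text{ are independent}.
\end{equation}
Here $\E N=0$ and $\E N^2=5$.

\section{A Sampled Multiplicative-Weights Scheme}
\label{sec:mw}

\subsection{Detailed Construction}

For a scale $D\ge K$, let $U(D):=\{v:\ndeg(v)\ge2D\}$. After a clean setup, every vertex of $U(D)$ has degree at least $D$, and every vertex of degree at least $3D$ is in $U(D)$. Together with Fact~\ref{fct:mindeg}, this gives
\begin{equation}
\label{eq:U}
|U(D)|\le 2m/D,\qquad\text{and}\qquad \opt\ge3D\ \Longrightarrow\ U(D)\text{ contains a densest subgraph}.
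\end{equation}

A \emph{round} at scale $D$ is specified by a total order $\prec$ on $U(D)$. It consists of the queries $\Cnt(v,\{u\in U(D):u\prec v\},D)$ for all $v\in U(D)$. The \emph{load} of $v$ in the round is the number of its neighbors in $U(D)$ that precede it. When we order vertices by weight, heavier vertices come first and ties are broken by vertex index.

\begin{tcolorbox}
\textbf{Algorithm 1: $\MW(D,b)$.}\quad Here $D\ge K$, the set $U:=U(D)$ is nonempty, and $b\ge1$ is an integer.
\begin{enumerate}
\item Let $T:=Lb^2$, and let $y_1(v):=1$ for all $v\in U$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Run a round at scale $D$ with $U$ ordered by $y_t$. Let $R_t(v)$ be the answer for $v$.
\item Set $y_{t+1}(v):=y_t(v)\cdot\varphi(R_t(v)/b)$ for all $v\in U$.
\end{enumerate}
\item With $\Phi_t:=\sum_{v\in U}y_t(v)$ and $X:=\max_{v\in U}\ln y_{T+1}(v)$, return
\[
\bar y:=\frac1T\sum_{t=1}^T\frac{y_t}{\Phi_t}\qquad\text{and}\qquad\lambda:=\frac Db\Big(\frac XL-6\Big).
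\]
\end{enumerate}
\end{tcolorbox}

\paragraph{Running a round quickly.}
Suppose no pair is marked, and view each edge as two opposite arcs. Draw $Y\sim\Poi(2m/D)$, and pick $Y$ independent uniformly random arcs. For each picked arc $(v,u)$ with $u,v\in U(D)$ and $u\prec v$, add $1$ to a counter at $v$. By Poisson splitting, the counters are independent, and a vertex of load $z$ has a $\Poi(z/D)$ counter. Adding an independent copy of $N$ to each counter gives exactly the distribution~\eqref{eq:answer}. We never sort the vertices or list the sets $Q$, since testing $u\prec v$ only requires comparing two weights.

If some pair is marked, we answer the queries directly from their definition. In both cases the answers have the distribution specified in Section~\ref{sec:block}.

\subsection{Utility and Running Time Guarantees}

The next two statements are proved in Appendix~\ref{app:mw}. They hold conditionally on any clean setup and on any outcome of earlier queries.

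\begin{theorem}[Utility of Algorithm 1]
\label{thm:mw}
With probability at least $1-2ne^{-L}$, the output of $\MW(D,b)$ satisfies both of the following:
\begin{enumerate}
\item[(i)] $\lambda\le F(\bar y)\le\opt$;
\item[(ii)] if $3D\le\opt\le6D$, then $\lambda\ge(1-11/b)\,\opt$.
\end{enumerate}
\end{theorem}

\begin{lemma}[Cost of rounds]
\label{lem:time}
Let $D\ge K$, $U(D)\ne\emptyset$, and $T\ge L$. Given the list $U(D)$, running $T$ rounds at scale $D$, each ordered by a stored weight vector, takes time $O(Tm/D)$ with probability at least $1-e^{-L}$. The same bound holds for a call $\MW(D,b)$, with $T=Lb^2$.
\end{lemma}

\section{A Linear-Time Algorithm}
\label{sec:linear}

By Theorem~\ref{thm:mw}, the value $\lambda$ is a lower bound on $\opt$ at every scale, and it is close to $\opt$ at the right scale. We use coarse runs to locate that scale, and then make one accurate run. Its weights are rounded to a set by further counting queries.

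\begin{tcolorbox}
\textbf{Algorithm 2: Private densest subgraph in linear time.}
\begin{enumerate}
\item \emph{Setup.} Run the setup of Section~\ref{sec:block}, and let $\Delta:=\frac1n\sum_v\ndeg(v)$.
\item \emph{Coarse runs.} For each $D\in\{K,2K,4K,\dots\}$ with $\Delta/13\le D\le n$ and $U(D)\neq\emptyset$, run $\MW(D,22)$. Let $\lambda^*$ be the largest $\lambda$ returned, or $0$ if there was no run.
\item \emph{Choice of scale.} Let $D^*:=\lambda^*/3$. If $D^*<K$ or $U(D^*)=\emptyset$, return a fixed single vertex as $S^*$, with $d^*:=0$. Otherwise let
\[
b^*:=\min\{\lceil34/\eta\rceil,\ \lfloor D^*/K\rfloor\},\qquad T^*:=L(b^*)^2.
\]
\item \emph{Accurate run.} Run $\MW(D^*,b^*)$ to get $\bar y$.
\item \emph{Rounding.} Sort $U(D^*)$ by $\bar y$, and run $T^*$ rounds at scale $D^*$ with this fixed order. For each nonempty prefix $S$, let $\Sigma(S)$ be the sum of the answers of its vertices in these rounds. Let $S^*$ be the shortest prefix that maximizes
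\[
\hat d(S):=\frac{D^*\,\Sigma(S)}{T^*\,|S|}.
\]
\item \emph{Estimate.} For each $v\in S^*$, release $|E(v,S^*)|+\nu'(v)$. Let $d^*$ be the sum of these numbers divided by $2|S^*|$. Return $S^*$ and $d^*$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}[Differential privacy]
\label{thm:dp}
Algorithm 2 is $\epsilon$-DP, even if all released numbers are published.
\end{theorem}

\begin{theorem}[Utility and running time]
\label{thm:util}
With probability at least $1-\sigma$, all of the following hold:
\begin{enumerate}
\item[(i)] $d(S^*)\ge\min\{\opt/(1+\eta),\ \opt-204K\}$ and $|d^*-d(S^*)|\le K/2$;
\item[(ii)] given the edge array and the degrees, Steps 1--5 take time $O(n+\min\{\epsilon m/\eta,\ nL/\eta^2\})$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:linear}. Building the two arrays and running Step 6 take $O(n+m)$ time. Since $K=O(\frac1\epsilon\log\frac n\sigma)$ and $L=O(\log\frac n\sigma)$, Theorems~\ref{thm:main} and~\ref{thm:sub} follow.

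\appendix

\section{Deferred Proofs for the Building Block}
\label{app:block}

We prove Theorem~\ref{thm:block} in two steps. The first concerns the likelihood of a single answer.

\begin{claim}
\label{clm:curv}
For an integer $r$ and a real $x$, let $\psi_r(x):=\ln\Pr[\Poi(\varphi(x))-1+\Geom(2)=r]$. Then $\psi_r(x)+2x^2$ is convex on $\mathbb R$.
\end{claim}
\begin{proof}
Let $f$ be the mass function of $\Geom(2)$. For $\mu>0$, let $Y\sim\Poi(\mu)$, $J:=r+1-Y$, and $H(\mu):=\E f(J)>0$. Then $\psi_r=(\ln H)\circ\varphi$.

For bounded $w$, we have $\frac{d}{d\mu}\E\, w(Y)=\E[w(Y+1)-w(Y)]$. Hence
\[
H'=\E[f(J-1)-f(J)],\qquad H''=\E[f(J-2)-2f(J-1)+f(J)].
\]
For every integer $k$ we have $f(k)/2\le f(k-1)\le2f(k)$. This gives $-\frac12\le H'/H\le1$. It also gives
\[
f(k-2)-2f(k-1)+f(k)\ \ge\ f(k)-\tfrac32f(k-1)\ \ge\ -2f(k),
\]
so $H''/H\ge-2$. Therefore $(\ln H)''=H''/H-(H'/H)^2\ge-3$.

For $x\ne0$ we have $0<\varphi'(x)\le1$ and $0\le\varphi''(x)\le2$, so
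\[
\psi_r''=(\ln H)''(\varphi)\cdot(\varphi')^2+(\ln H)'(\varphi)\cdot\varphi''\ \ge\ -3-1=-4.
\]
Since $\psi_r'$ is continuous at $0$, the function $\psi_r'(x)+4x$ is nondecreasing on $\mathbb R$.
\end{proof}

The second step is a discrete, one-coordinate form of the input-smoothing idea of~\cite{zou}. We prove the version we need.

\begin{lemma}
\label{lem:smooth}
Assume $K\le n$. Let $\xi$ be drawn from $\Geom(e^\theta)$ with probability $\pi$, and be $0$ otherwise. Suppose $g:\mathbb Z\to(0,1]$ satisfies
\[
\ln g(s+1)-2\ln g(s)+\ln g(s-1)\ \ge\ -2\theta/K\qquad\text{for all }s\in\mathbb Z.
\]
Then $M(s):=\E\, g(s+\xi)$ satisfies $e^{-4\theta}\le M(1)/M(0)\le e^{4\theta}$.
\end{lemma}
\begin{proof}
From $1300L/\theta\le K\le n$ we get $\theta\ge2/n$. So $\theta\tanh(\theta/2)\ge\frac2n\cdot\frac1{2n}\ge e^{-L}$, and
\begin{equation}
\label{eq:slab}
\theta\pi\tanh(\theta/2)\,e^{\theta K}\ \ge\ e^{-2L}e^{1300L}\ \ge\ 1.
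\end{equation}
Write $M(s)=(1-\pi)g(s)+\pi B(s)$, where $B(s):=\E\, g(s+\Geom(e^\theta))$. Shifting the geometric variable by one shows that $e^{-\theta}\le B(1)/B(0)\le e^{\theta}$. Let $\ell(s):=\ln g(s+1)-\ln g(s)$.

\begin{itemize}
\item \textbf{Case 1: $|\ell(0)|\le4\theta$.} Each of the two terms of $M$ changes by a factor of at most $e^{4\theta}$ between $s=0$ and $s=1$, so their sum does too.

\item \textbf{Case 2: $\ell(0)>4\theta$.} The hypothesis gives $\ell(s)\ge\ell(0)-2\theta s/K>2\theta$ for $1\le s\le K$. Hence $g(1+K)\ge e^{2\theta K}g(1)$. The mass of $\Geom(e^\theta)$ at $K$ is $\tanh(\theta/2)e^{-\theta K}$, so~\eqref{eq:slab} yields
\[
B(1)\ \ge\ \tanh(\theta/2)\,e^{\theta K}g(1)\ \ge\ \frac{g(1)}{\theta\pi}.
\]
Thus $g(0)\le g(1)\le\theta\pi B(1)$, and consequently
\[
1\le\frac{M(1)}{\pi B(1)}\le1+\theta,\qquad e^{-\theta}\le\frac{M(0)}{\pi B(1)}\le e^\theta+\theta.
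\]
Both $M(1)/M(0)$ and its inverse are therefore at most $(1+\theta)e^\theta\le e^{2\theta}$.

\item \textbf{Case 3: $\ell(0)<-4\theta$.} The function $s\mapsto g(1-s)$ satisfies the hypothesis and falls under Case 2. Since $\xi$ is symmetric, this substitution exchanges $M(0)$ and $M(1)$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Let $\{v,u\}$ be the edge that changes. Condition on all $\xi_{vw}$ with $w\ne u$; their distribution does not depend on the graph. The numbers $z_i:=\sum_{w\in Q_i\setminus\{u\}}(A_{vw}+\xi_{vw})$ are then the same for both graphs. Given that $A_{vu}+\xi_{vu}=s$, the answers $r_i$ have probability $g(s)\in(0,1]$, where
\[
\ln g(s)=\sum_i\psi_{r_i}\Big(\frac{z_i+s\cdot\mathbf 1[u\in Q_i]}{D_i}\Big).
\]
By Claim~\ref{clm:curv}, every second difference of $\ln g$ is at least
\[
-4\sum_iD_i^{-2}\ \ge\ -\frac{2600L}{K^2}\ \ge\ -\frac{2\theta}{K}.
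\]
Averaging over $\xi_{vu}$, the answers have conditional probability $M(1)$ when the edge is present and $M(0)$ when it is absent. Apply Lemma~\ref{lem:smooth} and average over the conditioning.
\end{proof}

\section{Deferred Proofs for the Multiplicative-Weights Scheme}
\label{app:mw}

Throughout this appendix, we condition on a clean setup and on all earlier queries.

\subsection{Deferred Proofs of Utility}

We prove Theorem~\ref{thm:mw} by bounding $X$ from above in terms of $F(\bar y)$, and from below in terms of $\opt$. Let $z_t(v)$ be the load of $v$ in round $t$. Let $\E_t$ denote expectation conditioned on the first $t-1$ rounds, which determine $y_t$ and $z_t$. Put
\[
c:=\frac1{(b+1)D}.
\]

\begin{claim}
\label{clm:phi}
Let $a\ge0$, $s\in\mathbb R$, and $h:=1/(1+a)$. Then
\[
\varphi(a+s)\le1+a+s+s^2\qquad\text{and}\qquad\frac1{\varphi(a+s)}\le h-h^2s+hs^2.
\]
\end{claim}
\begin{proof}
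Let $x:=a+s$ and $q(s):=h-h^2s+hs^2$.

Suppose $x\ge0$. The first inequality is immediate. The second holds because
\[
\frac1{1+x}=h-h^2s+\frac{h^2s^2}{1+x}\le q(s).
\]

Suppose $x<0$. Then $s\le x<0$, so $\varphi(x)=1+x+\frac{x^2}{1-x}\le1+x+s^2$. For the second inequality, the previous case gives $q(-a)\ge1$, and
\[
q'(-a)=-\frac{1+2a+2a^2}{(1+a)^2}\le-1.
\]
Since $q$ is convex, $q(s)\ge q(-a)+q'(-a)\,x\ge1-x=1/\varphi(x)$.
\end{proof}

\begin{claim}
\label{clm:step}
For every round $t$ and every $v\in U$,
\[
\E_t\,\varphi\Big(\frac{R_t(v)}b\Big)\le1+\frac{z_t(v)}{bD}+\frac5{b^2}
\qquad\text{and}\qquad
\E_t\,\frac1{\varphi(R_t(v)/b)}\le\frac{e^{5/b^2}}{1+c\,z_t(v)}.
\]
\end{claim}
\begin{proof}
Write $R_t(v)=P+N$ as in~\eqref{eq:answer}, where $P$ has mean $\mu=z_t(v)/D$. Apply Claim~\ref{clm:phi} with $a=P/b$ and $s=N/b$, and average over $N$ and then over $P$. This proves the first bound. It also bounds the second expectation by $(1+5/b^2)\,\E\frac b{b+P}$.

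A Poisson variable satisfies $\E[P\,w(P)]=\mu\,\E\, w(P+1)$. Combining this with Jensen's inequality,
\[
\E\frac b{b+P}=1-\mu\,\E\frac1{b+1+P}\ \le\ 1-\frac{\mu}{b+1+\mu}=\frac1{1+c\,z_t(v)}.\qedhere
\]
\end{proof}

\begin{claim}
\label{clm:upper}
With probability at least $1-ne^{-L}$, we have $X\le\frac{Lb}{D}F(\bar y)+6L$.
\end{claim}
\begin{proof}
In round $t$, each edge of $E(U)$ counts toward the load of its later endpoint, which has the smaller weight. So $\sum_vy_t(v)z_t(v)=F(y_t)$. Let $\rho_t:=F(y_t/\Phi_t)$. By Claim~\ref{clm:step},
\[
\E_t\,\Phi_{t+1}\le\Phi_t\exp\Big(\frac{\rho_t}{bD}+\frac5{b^2}\Big).
\]
Hence $\Phi_{t+1}\exp\big(-\sum_{i\le t}(\frac{\rho_i}{bD}+\frac5{b^2})\big)$ is a nonnegative supermartingale that starts at $|U|\le n$. By Markov's inequality, its value at $t=T$ exceeds $e^L$ with probability at most $ne^{-L}$. Otherwise, as $T=Lb^2$,
\[
X\le\ln\Phi_{T+1}\le\frac1{bD}\sum_{t=1}^T\rho_t+6L.
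\]
Finally, concavity of $F$ gives $\sum_t\rho_t\le TF(\bar y)$.
\end{proof}

\begin{claim}
\label{clm:lower}
With probability at least $1-ne^{-L}$, every $v\in U$ satisfies $\sum_{t=1}^T\ln(1+c\,z_t(v))\le X+6L$.
\end{claim}
\begin{proof}
Fix $v$. By Claim~\ref{clm:step},
\[
\frac{e^{-5t/b^2}}{y_{t+1}(v)}\prod_{i\le t}\big(1+c\,z_i(v)\big)
\]
is a nonnegative supermartingale that starts at $1$. Its value at $t=T$ exceeds $e^L$ with probability at most $e^{-L}$. Take logarithms, use $\ln y_{T+1}(v)\le X$, and take a union bound over $v$.
\end{proof}

The next lemma is deterministic. It is the reason the maximum degree does not affect the number of rounds.

\begin{lemma}
\label{lem:width}
Suppose $\sum_{t=1}^T\ln(1+c\,z_t(v))\le Z$ for all $v\in U$. Then every nonempty $S\subseteq U$ satisfies
\[
Z\ \ge\ \frac{cT\,d(S)}{1+c\,d(S)}.
\]
\end{lemma}
\begin{proof}
For $v\in S$, let $z'_t(v)$ be the number of neighbors of $v$ in $S$ that precede it in round $t$. Then $z'_t(v)\le z_t(v)$, $z'_t(v)\le|E(v,S)|$, and $\sum_{v\in S}z'_t(v)=|E(S)|$.

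For $x\ge0$ we have $\ln(1+x)\ge\frac{2x}{2+x}$, that is, $x\le(1+x/2)\ln(1+x)$. Taking $x=c\,z'_t(v)$ gives
\[
c\,z'_t(v)\ \le\ \Big(1+\frac c2|E(v,S)|\Big)\ln\big(1+c\,z_t(v)\big).
\]
Summing over $t$ and over $v\in S$, we obtain $cT|E(S)|\le Z\,(|S|+c|E(S)|)$. Now divide by $|S|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mw}]
Assume the events of Claims~\ref{clm:upper} and~\ref{clm:lower}. Claim~\ref{clm:upper} says exactly that $\lambda\le F(\bar y)$. The entries of $\bar y$ sum to $1$, so Fact~\ref{fct:round} completes the proof of~(i).

Now let $3D\le\opt\le6D$. By~\eqref{eq:U}, $U$ contains a densest subgraph. Applying Lemma~\ref{lem:width} to it with $Z=X+6L$ gives
\[
X+6L\ \ge\ \frac{Lb^2\cdot\opt}{(b+1)D+\opt}\ \ge\ \frac{Lb^2\cdot\opt}{(b+7)D}.
\]
Therefore
\[
\lambda\ \ge\ \frac b{b+7}\,\opt-\frac{12D}b\ \ge\ \Big(1-\frac7b-\frac4b\Big)\opt.\qedhere
\]
\end{proof}

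\subsection{Deferred Proof of the Running Time}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
A vertex of $U(D)$ has degree at least $D$, so $m\ge D$. Let $\Lambda:=4Tm/D$, which is then at least $L$.

A round costs $O(|U(D)|)$, plus time proportional to the sum of the Poisson variables drawn in it. These are one $\Poi(2m/D)$ variable and $|U(D)|$ copies of $\Poi(1)$. By~\eqref{eq:U}, their total $W$ over the $T$ rounds is Poisson with mean at most $\Lambda$. Hence
\[
\Pr[W>3\Lambda]\le e^{-3\Lambda}\,\E e^{W}\le e^{(e-4)\Lambda}\le e^{-L}.
\]
Outside this event, the rounds cost $O(T|U(D)|+\Lambda)=O(Tm/D)$. In $\MW$, updating $y_t$, $\Phi_t$, and the running sum for $\bar y$ adds $O(|U(D)|)$ per round.
\end{proof}

\section{Deferred Proofs for the Linear-Time Algorithm}
\label{app:linear}

\subsection{Deferred Proof of Differential Privacy}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
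The \emph{transcript} lists the noisy degrees, all query answers, and the numbers released in Step 6. It is a finite sequence of integers, and it determines the output. Each query, as well as the set $S^*$ used in Step 6, is determined by earlier entries.

Fix a transcript that is consistent with the algorithm. This fixes all queries and $S^*$. Assign to each vertex $v$ the variables $\xi_{vu}$, $\nu(v)$, $\nu'(v)$, and the fresh draws in its own queries. These collections are independent across vertices. So the transcript has probability $\prod_vp_v$, where $p_v$ is the probability that $v$ gives its listed responses to its fixed list of requests. The factor $p_v$ depends on the graph only through the edges at $v$. Changing one edge therefore affects only the factors of its two endpoints.

Let $v$ be such an endpoint. By independence, $p_v$ is the product of a term for its noisy degree, a term for Step 6 (if it takes part), and a term for its query answers. The first two each change by a factor of at most $e^\theta$.

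If $K>n$, no query is made. Otherwise, on every transcript, the scales $D_i$ of the queries to $v$ satisfy
\[
\sum_iD_i^{-2}\ \le\ \sum_{j\ge0}\frac{22^2L}{(2^jK)^2}+\frac{2L(b^*)^2}{(D^*)^2}\ \le\ \Big(\frac43\cdot484+2\Big)\frac L{K^2}\ \le\ \frac{650L}{K^2}.
\]
Here the sum over $j$ covers Step 2. The next term covers Steps 4 and 5 if they are reached, and we used $b^*\le D^*/K$. By Theorem~\ref{thm:block}, the term for the answers changes by a factor of at most $e^{4\theta}$.

So each endpoint contributes a factor of at most $e^{6\theta}$, and the probability of the transcript changes by a factor of at most $e^{12\theta}=e^\epsilon$.
\end{proof}

\subsection{Deferred Proofs of Utility and Running Time}

We first bound the error of the estimates used for rounding.

\begin{claim}
\label{clm:prefix}
Condition on a clean setup and on an outcome of Steps 2--4 with $3D^*\le\opt\le6D^*$. With probability at least $1-2ne^{-L}$, every prefix $S$ in Step 5 satisfies $|\hat d(S)-d(S)|\le3\,\opt/b^*$.
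\end{claim}
\begin{proof}
Write $D,b,T$ for $D^*,b^*,T^*$, and fix a prefix $S$ of size $k$. In every round of Step 5, the loads of the vertices of $S$ sum to $|E(S)|=k\,d(S)$. By~\eqref{eq:answer}, $\Sigma(S)+Tk$ is the sum of a Poisson variable with mean $Tk(1+d(S)/D)\le7Tk$ and $Tk$ copies of $\Geom(2)$, all independent. In particular, $\E\,\hat d(S)=d(S)$.

Apply Fact~\ref{fct:mgf} with $s=\pm\frac1{2b}$:
\[
\E\, e^{s(\Sigma(S)-\E\Sigma(S))}\le e^{12Tks^2}=e^{3kL}.
\]
By Markov's inequality, $|\Sigma(S)-\E\Sigma(S)|>8bkL$ has probability at most $2e^{3kL-4kL}\le2e^{-L}$. Otherwise,
\[
|\hat d(S)-d(S)|\le\frac{D\cdot8bkL}{Tk}=\frac{8D}b\le\frac{3\,\opt}b.
\]
A union bound over the at most $n$ prefixes finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:util}]
Since $K\ge4$, Step 2 makes at most $\log_2n-1$ calls. Counting Steps 4 and 5, there are at most $\log_2n+1\le n$ batches of rounds. We assume that the setup is clean and that the conclusions of Theorem~\ref{thm:mw}, Lemma~\ref{lem:time}, and Claim~\ref{clm:prefix} hold whenever they apply. The probability that one of these fails is at most
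\[
\big((n^2+4n)+2n^2+n+2n\big)e^{-L}\le10n^2e^{-L}\le\sigma.
\]

\paragraph{The choice of scale.}
By Theorem~\ref{thm:mw}(i), $\lambda^*\le\opt$. Suppose $\opt\ge3K$, and let $D=2^jK$, $j\ge0$, be the scale with $3D\le\opt<6D$. Then $D\le n$, the set $U(D)$ is nonempty by~\eqref{eq:U}, and
\[
\Delta\le2m/n+K\le2\,\opt+K\le13D.
\]
So Step 2 runs $\MW(D,22)$, and Theorem~\ref{thm:mw}(ii) gives $\lambda^*\ge\opt/2$.

It follows that if $\lambda^*<3K$, then $\opt<6K$. In this case the single vertex returned in Step 3 satisfies~(i). If $\lambda^*\ge3K$, then $\opt\ge3K$, and hence
\begin{equation}
\label{eq:scale}
D^*\ge K\qquad\text{and}\qquad 3D^*\le\opt\le6D^*.
\end{equation}
Then $U(D^*)\ne\emptyset$ by~\eqref{eq:U}, $b^*\ge1$, and the algorithm proceeds to Step 4.

\paragraph{Accuracy.}
Assume~\eqref{eq:scale}. By Theorem~\ref{thm:mw} and Fact~\ref{fct:round}, some prefix has density at least $(1-11/b^*)\,\opt$. By Claim~\ref{clm:prefix}, maximizing $\hat d$ in place of $d$ loses at most $6\,\opt/b^*$. Thus
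\[
d(S^*)\ \ge\ (1-17/b^*)\,\opt.
\]
If $b^*=\lceil34/\eta\rceil$, this is at least $(1-\eta/2)\,\opt\ge\opt/(1+\eta)$. Otherwise,
\[
b^*=\lfloor D^*/K\rfloor\ge\frac{D^*}{2K}\ge\frac{\opt}{12K},
\]
so $d(S^*)\ge\opt-204K$. Finally, $d^*-d(S^*)=\frac1{2|S^*|}\sum_{v\in S^*}\nu'(v)$, which is at most $K/2$ in absolute value. This proves~(i).

\paragraph{Running time.}
In Step 1 we list the marked pairs by drawing the geometric gaps between them. In a clean setup the first gap already passes the last pair, so Step 1 takes $O(n)$ time.

The sets $U(D)$ in Step 2 are nested. We compute the first by a scan of $V$, compute each later one by filtering its predecessor, and stop at the first empty one. The filtering is dominated by the cost of the calls. If there is any call, let $D_0$ be the smallest scale used. Then $D_0\ge K$ and $2m/n\le\Delta+K\le14D_0$. By Lemma~\ref{lem:time}, the costs of the calls are bounded by a geometric series with sum
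\[
O\Big(\frac{Lm}{D_0}\Big)=O\Big(\min\Big\{\frac{Lm}K,\ Ln\Big\}\Big)=O(\min\{\epsilon m,\ Ln\}).
\]

Step 3 takes $O(n)$ time. By Lemma~\ref{lem:time}, Step 4 and the rounds of Step 5 take time $O(T^*m/D^*)$. Sorting $U(D^*)$ and scanning its prefixes take time $O(|U(D^*)|\log n)=O(Lm/D^*)$, which is no larger. Since $b^*\le D^*/K$ and $b^*=O(1/\eta)$,
\[
\frac{T^*m}{D^*}=\frac{L(b^*)^2m}{D^*}\le\frac{Lb^*m}{K}=O\Big(\frac{\epsilon m}{\eta}\Big).
\]
Also $m/n\le\opt\le6D^*$ by~\eqref{eq:scale}, so the same quantity is at most $6nL(b^*)^2=O(nL/\eta^2)$. Adding up the steps proves~(ii).
\end{proof}

\end{document}
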